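# Sharp Order, Pruning Threshold and Group Lasso Cost of Ridge Polynomial Neural Networks in Fixed Input Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A ridge polynomial neural network (RPNN) of order $k$ adds one product of $i$ real affine forms for each $i\le k$, and the Group Lasso penalty deletes whole products. We ask how much of the network must survive, and how much penalty must be paid, if every polynomial of degree $d$ in $n$ variables is still to be approximated. Fix $n\ge3$, let $d\to\infty$, and put $D=\binom{n+d}{n}$. The least order that allows arbitrary accuracy is asymptotic to $\sqrt{2D/n}$. This grows like $d^{n/2}$, whereas constructions with products of degree at most $d$ need order at least a constant times $d^{n-1}$. For pruned networks of largest order $o(D)$, only the number of surviving weight groups matters asymptotically, and the threshold is $D/n$. If no product holds a fixed fraction of the groups, the network fits arbitrary targets on asymptotically $n$ generic samples per group. Finally, for bounded polynomials on the cube and tolerances $\varepsilon$ with $d\ll\log(1/\varepsilon)\ll d^{n-1}$, the least worst-case Group Lasso penalty over all orders is asymptotic to $D/n$.

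**INDEX TERMS** Approximation, Group Lasso, high order neural networks, memory capacity, pruning, ridge polynomial neural network.

## I. INTRODUCTION

High order neural networks obtain their nonlinearity by multiplying hidden units. The pi-sigma neural network (PSNN) [2] computes one product of affine forms and is not a universal approximator. Shin and Ghosh [3] restored universality by adding PSNNs of orders $1,\dots,k$. The resulting RPNN has $k(k+1)/2$ weight vectors, so its size is usually controlled by a penalty [4].

Fan, Peng, Li and Lin [1] penalize the RPNN by the Group Lasso [5], with one group for each affine factor, and study the convergence of gradient training for a smoothed penalty. In this architecture a single zero group removes an entire PSNN. What remains is an irregular set of products, all of different orders. This suggests the question studied here:

> Which pruned RPNNs can still approximate every polynomial of degree $d$, and how large a penalty does this require?

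Such polynomials have $D=\binom{n+d}{n}$ coefficients, and each factor has $n$ effective parameters. So about $D/n$ factors are necessary. It is not clear that this count can be reached. For $n\ge3$ it would force almost all factors into products of degree far above $d$, whose excess terms must cancel.

The universality proof of [3] expands a polynomial in ridge functions. When no product has degree above $d$, each has at most $nd+1$ effective parameters, so the order must be at least $D/(nd+1)\asymp d^{n-1}$. Results on Chow rank [6] and recent width bounds for sigma-pi layers [7] also concern products whose degree does not exceed that of the target.

Cancellation of high degree products is studied in algebraic complexity. Building on Shpilka [8], Kumar [9] showed that a sum of $T$ powers of linear forms of degree $d$ is a limit of sums of $d+1$ products, each with $dT$ complex affine factors. This uses roots of unity and exceeds the parameter count by a factor at least of order $d$. Variants of that method should reach the exponent $n/2$ over $\mathbb C$. Our concern is the exact constant, with real weights and arbitrary pruning.

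The usual passage from generic targets to all targets doubles the number of terms [10], [11]. Buczyński and Michałek [12] recently removed this loss for three-way tensors. They use a decomposition of zero with surjective differential, obtained by tensoring a generic decomposition with a cancellation. We follow their principle and use their term "regular cancellation". Here, however, the products lie far outside the target space, have unequal orders and interfere with each other, and the penalty requires quantitative control of the differential. We also use the splitting of a polynomial into monomials times small polynomials [13], and a variant of the hyperplane bound for toric secant varieties [14].

For fixed $n\ge3$ and $d\to\infty$, our contributions are as follows.

(i) We show that $D/n$ surviving groups is the threshold for approximating all polynomials of degree $d$, for every pruning pattern of largest order $o(D)$. Hence the least order of an unpruned RPNN is asymptotic to $\sqrt{2D/n}$.

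(ii) We show that a network in which no product holds a fixed fraction of the groups has memory capacity asymptotic to its number of effective parameters.

(iii) We show that the least worst-case penalty, original or smoothed, is asymptotic to $D/n$ for tolerances with $d\ll\log(1/\varepsilon)\ll d^{n-1}$.

Section II describes the networks and Section III the penalties. Section IV states the theorems, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. NETWORK STRUCTURE DESCRIPTION

### A. PI-SIGMA BLOCKS

For $x\in\mathbb R^n$ write $\bar x=(1,x)$. A *block* of order $i$ is
$$P_i(x)=\prod_{j=1}^{i}\langle w_{ij},\bar x\rangle,\qquad w_{ij}\in\mathbb R^{n+1}. \tag{II.1}$$
Factors may be constant, so a block can reproduce any block of lower order.

### B. PRUNED RIDGE POLYNOMIAL NEURAL NETWORKS

A *pattern* is a finite set $S$ of positive integers, the orders of the surviving blocks. The network output is $g(\varphi_w(x))$, where $g$ is a continuous, strictly increasing sigmoid and
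$$\varphi_w=\sum_{i\in S}P_i. \tag{II.2}$$
Since $g$ is invertible on its range, we state everything for $\varphi_w$. Let $\mathcal F_S$ be the set of all $\varphi_w$. The unpruned RPNN of order $k$ has $S=\{1,\dots,k\}$.

The number of groups is $\nu(S)=\sum_{i\in S}i$, and $|S|\le\sqrt{2\nu(S)}$. Normalize one coordinate of each factor to $1$ and extract a scalar from each block. This writes $\mathcal F_S$ as a union of $(n+1)^{\nu(S)}$ images of polynomial maps, each of degree at most $\nu(S)+1$ in
$$\operatorname{par}(S)=n\nu(S)+|S| \tag{II.3}$$
variables.

Let $\Pi_d$ be the space of real polynomials of total degree at most $d$, so $\dim\Pi_d=D$. Let $\|\cdot\|_\infty$ be the maximum norm on $[-1,1]^n$. We call $S$ *$d$-universal* if the closure of $\mathcal F_S$ contains $\Pi_d$. Let $K(n,d)$ be the least $k$ for which $\{1,\dots,k\}$ is $d$-universal.

## III. GROUP LASSO PENALTIES FOR RPNN

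### A. THE ORIGINAL PENALTY

The penalty of [1] is $R(w)=\sum_{i\in S}\sum_{j\le i}\|w_{ij}\|$, with the Euclidean norm. Its worst-case cost at tolerance $\varepsilon$ is
$$\Lambda(d,\varepsilon)=\sup_{f\in\Pi_d,\ \|f\|_\infty\le1}\ \inf\{R(w):\|\varphi_w-f\|_\infty\le\varepsilon\}. \tag{III.1}$$
The infimum runs over all patterns and all weights.

### B. THE SMOOTHED PENALTY

The smoothed penalty of [1] replaces $\|z\|$ by $h(z)$. This equals $\|z\|$ for $\|z\|>\alpha$ and $\|z\|^2/(2\alpha)+\alpha/2$ otherwise, so
$$\|z\|\le h(z)\le\max\{\|z\|,\alpha\}. \tag{III.2}$$
We take $0<\alpha\le1$ and sum over surviving blocks only. The corresponding cost is denoted by $\Lambda_\alpha(d,\varepsilon)$.

## IV. THEOREMS ON ORDER, CAPACITY AND PENALTY

**Assumption A1:** The input dimension $n\ge3$ is fixed.

**Assumption A2:** As $d\to\infty$, the tolerances $\varepsilon_d$ satisfy $\log(1/\varepsilon_d)/d\to\infty$ and $\log(1/\varepsilon_d)/d^{n-1}\to0$.

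**Theorem 1:** Assume A1 and let $0<\delta<1$. There are $c>0$ and $d_0$ such that, for $d\ge d_0$:

(i) no pattern with $\nu(S)\le(1-\delta)D/n$ is $d$-universal;

(ii) every pattern with $\nu(S)\ge(1+\delta)D/n$ and $\max S\le cD$ is $d$-universal.

**Theorem 2:** Under A1, as $d\to\infty$,
$$K(n,d)\sim\sqrt{\frac{2D}{n}}\sim\sqrt{\frac{2}{n\cdot n!}}\;d^{n/2}.$$
In lower dimensions, $K(1,d)=d$ and $K(2,d)=d+1$ for all $d\ge2$.

**Theorem 3:** Assume A1 and let $0<\delta<1$. There is $c'>0$ with the following property. If $\max S\le c'\nu(S)$ and $A\le(1-\delta)n\nu(S)$, then for almost every $(x^1,\dots,x^A)$ the map $w\mapsto(\varphi_w(x^a))_{a\le A}$ is onto $\mathbb R^A$. It is never onto when $A>\operatorname{par}(S)$.

In particular, the unpruned RPNN of order $k$ has memory capacity asymptotic to $nk^2/2$.

**Theorem 4:** Under A1 and A2,
$$\Lambda(d,\varepsilon_d)\sim\Lambda_\alpha(d,\varepsilon_d)\sim D/n.$$
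The upper bound is attained with all group norms at most $1+o(1)$.

*Remark:* Lemma 5 below allows repeated orders and every fixed $n\ge2$, so it also applies to real depth-3 circuits. For each $\delta>0$ there are $L,c>0$ such that, for large $d$, sums of $s$ products of $m$ real affine forms approximate all of $\Pi_d$ whenever $Ld\le m\le cD$ and $sm\ge(1+\delta)D/n$.

## V. EXAMPLES

### A. EXAMPLE 1: HIGH ORDER MAKES CANCELLATION CHEAP

The following identity, of the type used in [9], needs only two blocks:
$$t^{-2}-t^{-2}\prod_{s=1}^n(1-tx_s)(1+tx_s)=x_1^2+\dots+x_n^2+O(t^2).$$
Place them in orders $i$ and $i+1$, with $i\ge2n$, and spread the scalar $t^{-2}$ evenly over the factors. The penalty is then $O(i\,t^{-2/i})$. For fixed $i$ this is a power of $1/t$, but for $i\approx\log(1/t)$ every group has bounded norm. Theorem 4 exploits this effect.

### B. EXAMPLE 2: PRUNING WITH THREE INPUTS

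For $n=3$ we have $K(3,d)\sim d^{3/2}/3$. Start from an RPNN of twice this order, with $d$ large. Any pruning that keeps a fixed fraction above one quarter of the groups leaves it $d$-universal. Any pruning that keeps a fixed fraction below one quarter does not.

Some bound on $\max S$ is needed in Theorem 1(ii). A single block, however large, restricts on each line to zero or to a polynomial with only real roots. So it cannot approximate $1+x_1^2$.

## VI. CONCLUSION

In fixed dimension $n\ge3$, the RPNN asymptotically attains the parameter count for polynomial approximation. It continues to do so after any pruning that leaves no dominant block. In the range A2, the Group Lasso charges one unit of penalty for every $n$ coefficients of the target.

For $n\ge3$, our results on polynomials concern approximation rather than exact representation. The upper bound in Theorem 4 uses a few blocks of very high order, not the network of order $K(n,d)$. We do not show that gradient training finds these weights, and we do not treat growing $n$.

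## APPENDIX

In Lemmas 1–5, $n\ge2$ and $S$ may be a list with repeated orders. Constants $C$ depend only on $n$, constants $C_\theta$ also depend on $\theta$, and both may change from line to line. We write $[p]_d$ for the part of $p$ of degree at most $d$. The sum of the absolute values of the coefficients of $p$ is $|p|_1$, which is a submultiplicative norm.

We use two facts about the Chebyshev polynomials $T_e$. In the expansion of $p$ in products $\prod_sT_{\gamma_s}$, the coefficient of index $\gamma$ has modulus at most $2^u\|p\|_\infty$, where $u$ is the number of nonzero $\gamma_s$. Also $|T_e|_1\le3^e$. These give:

**(F1)** In $n$ variables, $|p|_1\le e^{CE}\|p\|_\infty$ whenever $\deg p\le E$ and $E\ge1$.

**(F2)** In any number of variables, a nonzero integer polynomial of degree at most $E$ has maximum modulus at least $2^{-E}$ on the cube. Indeed, a top-degree term $c\,a^\gamma$ gives the Chebyshev coefficient $c\,2^{u-|\gamma|}$.

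### A. REGULAR CANCELLATIONS

Let $\mathcal T_w$ be the linear space of all polynomials $\partial_t\varphi_{w+tv}|_{t=0}$. Call $w$ a *regular cancellation of degree $d$* if $\varphi_w=0$ and every $p\in\Pi_d$ equals $[\tau]_d$ for some $\tau\in\mathcal T_w$.

**Lemma 1:** If $S$ has a regular cancellation of degree $d$, then $S$ is $d$-universal. Moreover, for $A\le D$, evaluation at almost every $A$ inputs maps $\mathcal F_S$ onto $\mathbb R^A$.

*Proof:* The set $\mathcal F_S$ is invariant under scalar multiplication and under $x\mapsto\rho x$. Since $\varphi_w=0$, the quotients $t^{-1}\varphi_{w+tv}$ show that $\mathcal T_w\subset\overline{\mathcal F_S}$.

Write $f\in\Pi_d$ as a sum of homogeneous parts $f_e$, and choose $\tau_e\in\mathcal T_w$ with $[\tau_e]_d=f_e$. Then $\sum_e\rho^{-e}\tau_e(\rho x)$ lies in $\overline{\mathcal F_S}$ and tends to $f$ as $\rho\to0$.

Next, $\dim\mathcal T_w\ge D\ge A$. For $A$ linearly independent elements of $\mathcal T_w$, the determinant of their values at $x^1,\dots,x^A$ is a nonzero polynomial in the inputs. Where it does not vanish, the evaluation map is a submersion at $w$. Its image then contains a neighborhood of $0$ and is invariant under scaling, so it is $\mathbb R^A$. ∎

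### B. THE DIFFERENTIAL OF ONE BLOCK

Let $Q_b$ be the space of polynomials in $a\in\mathbb R^n$ with zero constant term and degree less than $b$ in each variable. Step 1 below is the variant of [14] mentioned in the Introduction.

**Lemma 2:** There is $C_0\ge1$ with the following property. For $b\ge2$ and $N(b)=\lceil b^n/n+C_0b^{n-1/2}\rceil$, there are points $a_1,\dots,a_{N(b)}\in[-1,1]^n$ such that
$$|q|_1\le e^{Cb^{3/2}}\max_j\|\nabla q(a_j)\|\qquad(q\in Q_b). \tag{VII.1}$$

*Proof: Step 1 (rank).* Let $W\subset Q_b$ be a subspace with $\dim W>b^{n-1}$. The lexicographic leading exponents of its elements are $\dim W$ distinct points of $\{0,\dots,b-1\}^n$. A hyperplane contains at most $b^{n-1}$ points of this box. Hence $W$ contains monic $q_1,\dots,q_n$ whose leading exponents $\gamma_1,\dots,\gamma_n$ are linearly independent.

In $\det(a_s\partial_sq_r)$, the monomial $a^{\gamma_1+\dots+\gamma_n}$ has coefficient $\det(\gamma_{rs})\ne0$. So at some point $a$, the equation $\nabla q(a)=0$ imposes $n$ independent conditions on $W$.

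Put $m=\lfloor(b^n-b^{n-1})/n\rfloor$. For $j<m$ we have $b^n-1-nj>b^{n-1}$, so this argument can be applied $m$ times. Therefore the matrix $M$ of $q\mapsto(\nabla q(a_j))_{j\le m}$ in the monomial basis has rank $nm$ for some choice of points.

*Step 2 (most singular values).* Some maximal minor of $M$ is thus a nonzero integer polynomial in the points, of degree at most $nb^{n+1}$. By (F2), choose the points in the cube so that this minor has modulus at least $2^{-nb^{n+1}}$. By the Cauchy–Binet formula, the product of the $nm$ singular values is at least as large.

Each singular value is at most $b^{n+1}$. If $r_0$ of them are below $e^{-b^{3/2}}$, then
$$r_0b^{3/2}\le nb^{n+1}\log2+(n+1)b^n\log b .$$
Let $W$ be spanned by the kernel of $M$ and the corresponding $r_0$ right singular vectors. Then $r=\dim W\le r_0+b^{n-1}+n\le C_0b^{n-1/2}$ for a suitable $C_0$.

*Step 3 (the remaining directions).* The functionals $q\mapsto\partial_sq(a)$, with $a\in[-1,1]^n$, separate the points of $W$. Choose $r$ of them that maximize the modulus of the determinant on a basis of $W$. By Cramer's rule, each such functional is, on $W$, a combination of the chosen ones with coefficients in $[-1,1]$. Add the $r$ chosen points to the list, and pad it to length $N(b)$.

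Let $\mu$ be the maximum in (VII.1). Write $q=q'+q''$ with $q'\perp W$ and $q''\in W$. The vectors $Mq'$ and $Mq''$ are orthogonal, so $q'$ has Euclidean coefficient norm at most $e^{b^{3/2}}\sqrt m\,\mu$.

It follows that $|q'|_1$, and the gradient of $q'$ on the cube, are at most $e^{Cb^{3/2}}\mu$. A bound of the same form then holds for $\nabla q''$ at the added points, and hence on the whole cube. Finally, (F1) bounds $|q''|_1\le\sum_s|\partial_sq''|_1$. ∎

With these points, define
$$G_b=\prod_{j=1}^{N(b)}(1+a_j\cdot x),\qquad I_b=(x_1^b,\dots,x_n^b).$$
The power series $G_b$, $1/G_b$ and $x_sG_b/(1+a_j\cdot x)$ are dominated coefficientwise by $(1-\sum_sx_s)^{-N(b)}$. So each of them, denoted by $H$, satisfies
$$|[H]_E|_1\le2\,(nN(b))^E. \tag{VII.2}$$

**Lemma 3:** Every polynomial $p$ is congruent modulo $I_b$ to a polynomial
$$U=c_0G_b+\sum_{j,s}c_{js}\frac{x_sG_b}{1+a_j\cdot x},\qquad |c_0|+\sum_{j,s}|c_{js}|\le e^{Cb^{3/2}}|p|_1. \tag{VII.3}$$

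*Proof:* Work in $\mathbb R[x]/I_b$, where $G_b$ is invertible. Let $\psi$ be a linear functional on the span of the nonconstant monomials, and put
$$q(a)=\psi\big(\log(1+a\cdot x)\big)=\sum_{\gamma\ne0}(-1)^{|\gamma|-1}\frac{(|\gamma|-1)!}{\gamma!}\,\psi(x^\gamma)\,a^\gamma .$$
Then $q\in Q_b$ and $\partial_sq(a)=\psi(x_s/(1+a\cdot x))$. Also $(|\gamma|-1)!/\gamma!\ge1/(nb)$. Lemma 2 therefore gives
$$\max_\gamma|\psi(x^\gamma)|\le e^{Cb^{3/2}}\max_{j,s}\Big|\psi\Big(\frac{x_s}{1+a_j\cdot x}\Big)\Big|.$$

By duality, each element $H$ with zero constant term equals $\sum c_{js}x_s/(1+a_j\cdot x)$ with $\sum|c_{js}|\le e^{Cb^{3/2}}|H|_1$. Apply this to $H=p/G_b-p(0)$, and take $c_0=p(0)$. By (VII.2) with $E=nb$, we have $|H|_1\le e^{Cb\log b}|p|_1$. Multiplying by $G_b$ proves the lemma. ∎

Every $U$ in (VII.3) is a first-order variation of $G_b$. To obtain it, move the $j$th factor in the direction $\sum_sc_{js}x_s$, and move the first factor also in the direction $c_0(1+a_1\cdot x)$.

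### C. ASSEMBLING THE BLOCKS

We now cover the exponent set $\{\gamma\in\mathbb N_0^n:|\gamma|\le d\}$ by cubes.

A *layer* of height $z\le d$ and side $b\ge2$ consists of the cubes $\beta+\{0,\dots,b-1\}^n$ such that $\beta_n=z$, the other $\beta_s$ are nonnegative multiples of $b$, and $|\beta|\le d$. We call $\beta$ the *corner* of the cube. A *row* is a maximal set of cubes in one layer whose corners differ only in $\beta_1$.

A *layering* starts at height $0$, places the next layer at height $z+b$, and stops when the height exceeds $d$. The side may change from layer to layer. Every $\gamma$ with $|\gamma|\le d$ then lies in exactly one cube.

A layer of side $b$ *uses* one block for each cube and two more for each row. All of these must have order at least $N(b)+2d+1$. Give each of them *volume* $b^n$.

If all sides are at most $B$, append two cubes to every row. The resulting cubes are disjoint and lie in $\{|\gamma|\le d+(n+2)B\}$. Hence, for a complete or partial layering,
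$$\text{total volume used}\le\big(1+(n+2)B/d\big)^nD. \tag{VII.4}$$

**Lemma 4:** The blocks used by a layering admit a regular cancellation $w$ of degree $d$. Suppose also that all sides are at most $d$ and that there are at most $J$ cubes. Then each $p\in\Pi_d$ equals $[\partial_t\varphi_{w+tv}|_{t=0}]_d$ for a direction $v$ that moves only factors of the $G_b$ and satisfies $|v|_1\le e^{CJd^{3/2}}|p|_1$.

*Proof:* To the cube with corner $\beta$ and side $b$, assign the block $x^\beta G_b$.

Consider a row with corners $\beta^0+lb\,e_1$, $0\le l<m$. Its blocks add up to $x^{\beta^0}u(x_1)G_b$, where $u=\sum_{l<m}x_1^{lb}$. Here $\deg u\le d$, and $|u|\le d+1$ on $[-1,1]$. Put
$$u_-=(d+2)T_{d+1},\qquad u_+=u_-+u .$$
Both alternate in sign at the $d+2$ extremal points of $T_{d+1}$. So each is $(d+2)2^d$ times a product of $d+1$ factors $x_1-r$ with $r\in[-1,1]$.

Let the two extra blocks of the row be
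$$-x^{\beta^0}u_+(x_1)G_b\qquad\text{and}\qquad x^{\beta^0}u_-(x_1)G_b .$$
Every block has at most $N(b)+2d+1$ nonconstant factors, and we pad it with factors equal to $1$. Each row now sums to zero, so $\varphi_w=0$. Moreover, $\mathcal T_w$ contains $x^\beta U$ for every corner $\beta$ and every $U$ of the form (VII.3), with $b$ the side of that cube.

Order the cubes lexicographically by their corners, comparing $\beta_n$ first. Suppose that $\gamma\ge\beta$ coordinatewise and $|\gamma|\le d$. Then $\gamma$ lies either in a higher layer than $\beta$, or in a cube of the same layer whose corner is at least $\beta$ coordinatewise. In both cases it lies in the cube at $\beta$ or in a later one.

Start with the residual $p$ and process the cubes in order. At corner $\beta$, let $x^\beta p_\beta$ be the part of the residual supported in that cube. By Lemma 3, choose $U\equiv p_\beta\pmod{I_b}$, and subtract $[x^\beta U]_d$. This clears the current cube and changes only later cubes. The final residual is zero, so $w$ is regular.

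When $b\le d$, (VII.2) and (VII.3) bound both the new coefficients and the new residual by $e^{Cd^{3/2}}$ times the norm of the old residual. There are at most $J$ steps, which gives the bound on $v$. ∎

**Lemma 5:** For every $\delta>0$ there are $L,c>0$ and $d_0$ with the following property. For $d\ge d_0$, every list of orders in $[Ld,cD]$ with sum at least $(1+\delta)D/n$ has a regular cancellation of degree $d$.

*Proof:* Choose $\theta\in(0,1)$ with $(1+\theta)^{n+1}(1+\delta/2)\le1+\delta$. Allow only sides of the form $\lfloor(1+\theta)^l\rfloor$. Give a block of order $i$ the largest allowed side $b$ with $N(b)+2d+1\le i$, and give it volume $b^n$.

The next allowed side $b^+$ satisfies
$$b^+\le(1+\theta)(b+1),\qquad N(b^+)>i-2d-1\ge(1-3/L)\,i.$$
For large $L$ and $d$, all these sides are large and $N(b^+)\sim(b^+)^n/n$. Hence $ni\le(1+\theta)^{n+1}b^n$, and the total volume is at least $(1+\delta/2)D$. The largest side $B$ satisfies $B^n\le ncD$, so $B\le Cc^{1/n}d$.

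Build layers from height $0$. Continue as long as the height is at most $d$ and some side has enough unused blocks for the next layer. Suppose that the process stops at a height at most $d$.

A layer of side $b$ uses at most $(d/b+3)^{n-1}$ blocks. So the unused blocks of side $b$ have total volume at most $b(d+3B)^{n-1}$. The distinct allowed sides up to $B$ add up to at most $CB/\theta$. Together with (VII.4), this bounds the total volume by
$$(1+Cc^{1/n}/\theta)\,D .$$
For small $c$ this is a contradiction.

The layering is therefore completed. Apply Lemma 4 and set the unused blocks to zero. ∎

### D. PROOFS OF THEOREMS 1–3

*Proof of Theorem 1:* The set $\mathcal F_S$ is semialgebraic of dimension at most $\operatorname{par}(S)$, and taking the closure preserves dimension. So $d$-universality requires $n\nu(S)+\sqrt{2\nu(S)}\ge D$. This proves (i).

For (ii), take $L$ and $c$ from Lemma 5 with $\delta/2$ in place of $\delta$. The orders in $S$ are distinct, so those below $Ld$ add up to at most $L^2d^2$. This is $o(D)$ because $n\ge3$. After setting these blocks to zero, Lemma 5 gives a regular cancellation, and Lemma 1 applies. ∎

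*Proof of Theorem 2:* For $S=\{1,\dots,k\}$ we have $\nu(S)=k(k+1)/2$. If $k=O(\sqrt D)$, then $\max S=o(D)$. The case $n\ge3$ follows from Theorem 1.

In every dimension $K(n,d)\ge d$. For $n=1$, use $P_1$ for the affine part of the target and $P_e$ for its term of degree $e\ge2$.

Let $n=2$. In a network of order $d$, the part of degree $d$ is a product of real linear forms. Such products form a closed set, which omits $x_1^{d-2}(x_1^2+x_2^2)$. Hence $K(2,d)\ge d+1$.

Call a binary form *simple* if it is a product of pairwise nonproportional nonzero real linear forms. This is an open condition. We claim that every $f\in\Pi_e$ whose part of degree $e$ is a simple form $\prod_j\ell_j$ lies in $\mathcal F_{\{1,\dots,e\}}$.

This is clear for $e=1$. For $e\ge2$, take $P_e=\prod_j(\ell_j+c_j)$. Its part of degree $e-1$ is $\sum_jc_j\prod_{s\ne j}\ell_s$, which is an arbitrary binary form by Lagrange interpolation. Choose the $c_j$ so that $f-P_e$ has a simple part of degree $e-1$, and use induction.

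Now let $f\in\Pi_d$ be arbitrary and let $H$ be simple of degree $d$. For large $t$, the polynomial $f+tH$ satisfies the hypothesis of the claim. Take $P_{d+1}=-tH$. ∎

*Proof of Theorem 3:* The hypothesis gives $\nu(S)\ge1/c'$. Let $d$ be least with $D\ge(1-\delta)n\nu(S)$. If $c'$ is small, then $d$ is large, $n\nu(S)\ge(1+\delta/2)D$, and $\max S/D$ is as small as required.

The proof of Theorem 1(ii) gives a regular cancellation of degree $d$, and Lemma 1 applies because $A\le D$. The last assertion holds because the image of the evaluation map has dimension at most $\operatorname{par}(S)$. ∎

### E. PROOF OF THEOREM 4

Write $\varepsilon=\varepsilon_d$. By (III.2), it suffices to bound $\Lambda$ from below and to construct networks with about $D/n$ groups, each of norm at most $1+o(1)$.

*Upper bound.* Fix a small $\theta>0$ and take the layering with all sides equal to $b=\lceil\theta d\rceil$. Let $J$ be the number of blocks it uses. By (VII.4), $Jb^n\le(1+C\theta)D$, so $J\le C_\theta$. Use the pattern
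$$S=\{N(b)+2d+1,\ \dots,\ N(b)+2d+J\}.$$
For large $d$,
$$\nu(S)\le(1+C\theta)D/n,\qquad\min S\ge\theta^nd^n/n. \tag{VII.5}$$

Let $f=\sum_ef_e\in\Pi_d$ with $\|f\|_\infty\le1$, and let $0<\rho<1$. By (F1), the polynomial $p=\sum_e(\rho/D)^{d-e}f_e$ satisfies $|p|_1\le e^{Cd}$. Lemma 4 gives $w$ and a direction $v$ for $p$ with $|v|_1\le\kappa:=e^{C_\theta d^{3/2}}$. Define
$$\Phi(x,t)=\varphi_{w+tv/(\kappa D)}(x/D).$$

Regard the factors of each block of $\Phi$ as polynomials in $(x,t)$. The $N(b)\le CD$ factors coming from $G_b$ have $|\cdot|_1$ at most $1+(n+1)/D$. Apart from a scalar of modulus at most $(d+2)2^d$, at most $2d+1$ further factors differ from $1$, and each has norm at most $2$. So the product of the norms in each block is at most $e^{Cd}$, and $|\Phi|_1\le Je^{Cd}$.

We have $\Phi(x,0)=0$. Up to degree $d$ in $x$, the coefficient of $t$ in $\Phi$ is $p(x/D)/(\kappa D)$. Put
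$$F(x)=\Gamma\,\Phi(\rho x,\rho^{d+1}),\qquad\Gamma=\kappa D^{d+1}\rho^{-2d-1}.$$
Then $F\in\mathcal F_S$. Since $p(\rho x/D)=(\rho/D)^df(x)$, the terms of $\Phi$ that are linear in $t$ and of degree at most $d$ in $x$ contribute exactly $f$. Every other monomial of $\Phi$ acquires a factor at most $\rho^{2d+2}$. Therefore
$$\|F-f\|_\infty\le\Gamma\rho^{2d+2}|\Phi|_1\le\rho\,e^{C_\theta d^{3/2}}.$$

Choose $\rho$ so that the right side equals $\varepsilon$. By A1 and A2,
$$\log\Gamma\le C_\theta\big(d\log(1/\varepsilon)+d^{5/2}\big)=o(d^n).$$

In each block of $F$, the product of the Euclidean norms of the weight vectors is at most $\Gamma e^{Cd}$. Rescale the factors to have equal norms without changing the block. By (VII.5), each norm is then at most $(\Gamma e^{Cd})^{1/\min S}=1+o(1)$, uniformly in $f$. Both penalties are thus at most $(1+C\theta+o(1))D/n$, and $\theta$ was arbitrary.

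*Lower bound.* Increasing $\varepsilon$ cannot increase $\Lambda$, so we may replace $\varepsilon$ by $\max\{\varepsilon,e^{-d^{5/4}}\}$. Fix $\theta\in(0,1)$, and suppose that $\Lambda(d,\varepsilon)<\theta^2D/n$ for infinitely many $d$. Choose $\sigma\in(0,1]$ with $\theta':=\theta\sqrt{1+n\sigma^2}<1$.

Take $f\in\Pi_d$ with $\|f\|_\infty\le1$, and an $\varepsilon$-approximant with $R(w)<\theta^2D/n$. Let $\mu_i$ be the geometric mean of the norms $\|w_{ij}\|$ in block $i$. Then $\sum_ii\mu_i\le R(w)$.

Delete every block with $i>d^{4/3}$ and $\mu_i<\theta$. On $[0,\sigma]^n$, this changes the network by at most $\sum_{i>d^{4/3}}(\theta')^i$, which is at most $\varepsilon$ for large $d$. The remaining pattern $S$ satisfies $\nu(S)\le d^{8/3}+\theta D/n$. Since $n\ge3$,
$$\operatorname{par}(S)\le(\theta+o(1))D. \tag{VII.6}$$
In particular $\nu(S)\le D$. So there are at most $2^D$ such patterns, each with at most $(n+1)^D$ parametrizations as in (II.3).

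Consider the $D$ nodes $\xi_\gamma=\sigma\gamma/d$, $|\gamma|\le d$. Their Lagrange basis in $\Pi_d$ is
$$L_\gamma(x)=\binom{d-(d/\sigma)\sum_sx_s}{d-|\gamma|}\prod_{s=1}^n\binom{dx_s/\sigma}{\gamma_s}.$$
Since $\big|\binom zm\big|\le2^{|z|+m}$, we have $\sum_\gamma\|L_\gamma\|_\infty\le e^{C_\theta d}$. With this constant, put $M=\lfloor e^{-C_\theta d}/(6\varepsilon)\rfloor$. By A2, $(\log M)/d\to\infty$.

For each $(m_\gamma)\in\{1,\dots,M\}^D$, the polynomial $f=\sum_\gamma6\varepsilon m_\gamma L_\gamma$ has $\|f\|_\infty\le1$. Its pruned approximant $\varphi$ is within $2\varepsilon$ of $6\varepsilon m_\gamma$ at $\xi_\gamma$. Thus the $DM$ numbers
$$\varphi(\xi_\gamma)-6\varepsilon\big(l+\tfrac12\big),\qquad|\gamma|\le d,\quad1\le l\le M,$$
are nonzero, and their signs determine $(m_\gamma)$. In each parametrization, these numbers are polynomials of degree at most $D+1$ in $\operatorname{par}(S)$ variables.

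Warren's theorem [15] states that $\ell\ge r$ real polynomials of degree at most $E$ in $r\ge1$ variables take at most $(4eE\ell/r)^r$ sign vectors with no zero entry. Together with (VII.6), it gives
$$M^D\le(2n+2)^D\,\big(4e(D+1)DM\big)^{(\theta+o(1))D}.$$
Hence $(1-\theta-o(1))\log M=O(\log d)$, a contradiction. Letting $\theta\to1$ completes the proof. ∎
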